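\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\allowdisplaybreaks

\begin{document}

\title{A Necessary and Sufficient Condition for Asymptotic Normality in Differential Density Analysis with Specially Designed Exponential Families}
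\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Single-cell studies measure many cells on each of a moderate number of individuals. Ye, Qian and Li (2025) compare two groups in such a study by exponentially tilting a pooled carrier density. They state a central limit theorem for the tilt coefficients, with rate $n^{-2/5+\delta}$, under an assumption that requires exponential moments. We show that finite variances already give the rate $\nu^{-1/2}$, where $\nu$ is the effective number of individuals. The usual normal approximation for the coefficients then holds if and only if an exponential Lindeberg condition is satisfied. For polynomial sufficient statistics with $q>2$ moments and $m$ cells on each of $n$ individuals, the Wald test is asymptotically calibrated for all such distributions if and only if $m=O(n^{q/2-1}\log^q n)$. For $q=2$ the requirement is $m=O(1)$. In the critical regime we derive a non-Gaussian limit, under which the test over-rejects. Trimming the carrier restores normality and consistent covariance estimation for arbitrary cell counts, without changing the asymptotic covariance. We also find the exact bandwidth condition under fixed alternatives and the exact range of validity in the Poisson--Gamma model.
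\end{abstract}

\section{Introduction}

Population-scale single-cell RNA sequencing provides, for each gene and each individual, a whole distribution of expression values. Two groups may differ in the spread or shape of these distributions even when their means agree. Ye, Qian and Li (2025), henceforth YQL, detect such differences with the specially designed exponential family (SEF) of Efron and Tibshirani (1996), a relative of the semiparametric density estimator of Hjort and Glad (1995). A kernel estimate computed from all cells is tilted by $\exp\{t(y)^\top\beta\}$ until it matches the moments of each group, and the two coefficient vectors are compared by a Wald test.

The main result of YQL (their Theorems 3 and 4 and Corollary 2) is the asymptotic normality of the difference of these vectors, with a consistent covariance estimator. Their Remark 4.2 gives the rate as $n^{-2/5+\delta}$ at best. The result assumes uniform convergence of the likelihood to its population version. On a neighborhood of the target, this requires a finite moment generating function for $t(Y)$. That requirement already fails for $t(y)=(y,y^2)$ and negative binomial counts.

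In this work we determine exactly when the normal approximation holds. Under finite-variance conditions the coefficients exist and converge at the parametric rate, whatever the cell counts (Theorem~\ref{thm:rate}). Normality with the sandwich covariance is equivalent to an explicit condition on the most extreme cells (Theorem~\ref{thm:main}). A condition is needed because the size of the fitted tilt is set by the number of individuals, whereas the largest value to which it is applied is set by the number of cells. Trimming the carrier removes the condition (Theorem~\ref{thm:trim}). Without trimming, there is a sharp limit on the number of cells per individual (Theorem~\ref{thm:cells}) and a non-Gaussian critical law (Theorem~\ref{thm:limit}).

The closest earlier results give sufficient conditions of two kinds. For independent observations and a zero population tilt, two or $2+\delta$ moments suffice, because the largest observation is $o_p(\sqrt n)$; see Owen (1990) for empirical likelihood and Newey and Smith (2004) for a class that includes exponential tilting. When the tilted sample may be much larger than the sample that determines the tilt, or when clusters may be large, the criterion is assumed to be dominated on a fixed neighborhood. For tilting this means an exponential moment. See Miasojedow et al.\ (2014) for Monte Carlo likelihood and Hansen and Lee (2019) for clustered samples. For the SEF estimator, our condition locates the exact boundary between these two situations. We know of no earlier necessary condition or cell-count threshold of this kind.

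Several ingredients have precedents. Root-$n$ normality of smooth functionals of an undersmoothed kernel estimate is classical under domination (Newey and McFadden, 1994). Schennach (2007) showed that a few extreme observations absorb the reweighting in misspecified empirical likelihood; we find a similar effect for exponential tilting under a true null. Transitions in sums of random exponentials are studied by Ben Arous, Bogachev and Molchanov (2005). Our critical law involves a projected Gaussian vector, as in Chernoff (1954) and Self and Liang (1987), although here the parameter is unconstrained and the boundary is created by the data.

\section{Specially Designed Exponential Family for Multiple Samples}

\subsection{Group-Level Estimates}

Individuals $i=1,\dots,n$ are independent and form two groups $T_1,T_2$. Individual $i\in T_g$ has a random distribution $P_i\sim\cD_g$ with mean measure $P^{(g)}$. Given $P_i$, the cells $Y_{i1},\dots,Y_{im_i}$ are i.i.d.\ from $P_i$, with empirical measure $\wh P_i$. The counts $m_i$ are non-random and $N=\sum_i m_i$. The sufficient statistic $t$ takes values in $\R^p$ and excludes the intercept, as in the test that YQL use. The dimension $p$ is fixed. Everything else may depend on $n$ unless stated otherwise. We write $\mu f=\int f\,d\mu$ and $\mu(f;A)=\int_A f\,d\mu$.

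Take non-random weights $w_i>0$ summing to one, and put
\[
r_g=\sum_{i\in T_g}w_i,\qquad \nu=\Big(\sum_i w_i^2\Big)^{-1},\qquad
\bar T^g=\frac1{r_g}\sum_{i\in T_g}w_i\wh P_it,\qquad \xi^g=P^{(g)}t,
\]
and $\bar P=r_1P^{(1)}+r_2P^{(2)}$. YQL take $w_i=m_i/N$, so that $\nu=n$ for equal cell counts.

Smoothing is described by a non-random kernel $\Pi$. Each $\Pi(y,\cdot)$ is a finite measure concentrated on a set where $t$ is bounded. This covers compactly supported kernels, arbitrary kernels on a finite grid of bins, and no smoothing. Let $\wh\mu_i=\wh P_i\Pi$. The carrier is $\wh\mu_0=\sum_iw_i\wh\mu_i$, with mean $\mu_0=\bar P\Pi$. The SEF estimates solve
\begin{equation}\label{eq:score}
\wh\mu_0\big\{(t-\bar T^g)\exp(t^\top\wh\beta^g)\big\}=0,\qquad g=1,2,
\end{equation}
and the contrast of interest is $\wh\theta=\wh\beta^1-\wh\beta^2$.

\subsection{Population Targets}

Without exponential moments, the population version of \eqref{eq:score} may have no solution, even close to the null. We therefore work with approximate solutions. For non-random $b_g\in\R^p$ with $0<\mu_0e^{t^\top b_g}<\infty$, define
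\[
\ell_g=\frac{e^{t^\top b_g}}{\mu_0e^{t^\top b_g}},\qquad dQ_g=\ell_g\,d\mu_0,\qquad
\eta_g=Q_gt,\qquad H_g=\Cov_{Q_g}(t).
\]
A function $f\ge0$ is \emph{uniformly integrable} (u.i.) under $\mu$ if $\lim_{K\to\infty}\limsup_n\mu(f;f>K)=0$. A sequence of covariance matrices is \emph{nondegenerate} if the smallest eigenvalue has a positive lower limit.

\begin{ass}\label{ass:design}
(i) $\nu\max_iw_i^2\to0$ and $\liminf r_g>0$ for $g=1,2$. (ii) $|t|^2$ is u.i.\ under $\bar P$.
\end{ass}

\begin{ass}\label{ass:var}
For $g=1,2$: (i) $\xi^g-\eta_g=O(\nu^{-1/2})$; (ii) $|t|^2$ is u.i.\ under $Q_g$, and $H_g$ is nondegenerate; (iii) $F_g^2$ is u.i.\ under $\bar P$, where $F_g=\Pi\{(1+|t|)\ell_g\}$.
\end{ass}

The targets are
\[
\beta_*^g=b_g+H_g^{-1}(\xi^g-\eta_g),\qquad \theta_*=\beta^1_*-\beta^2_*.
\]
If $b_g$ solves the population equation exactly, then $\beta_*^g=b_g$. The effect of smoothing on the target is quantified in Proposition~\ref{prop:band}.

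\begin{rem}[Role of the assumptions]
Assumption~\ref{ass:var}(ii) and (iii) say, uniformly in $n$, that the Hessian is invertible and the ingredients of the sandwich covariance are finite. The covariance formula of YQL presupposes such conditions. For a fixed null distribution and no smoothing, one takes $b_g=0$, and all that is required is that $\Cov(t(Y))$ be finite and nonsingular. Assumption~\ref{ass:design}(i) is Feller's negligibility condition, and it implies $\nu\to\infty$. The condition $\nu\to\infty$ alone would allow one individual to carry a fixed share of the variance. We assume neither densities nor uniform convergence of the likelihood.
\end{rem}

\section{Statistical Inference}

\subsection{Covariance Estimate and Test Statistic}

The influence of individual $i$ on $\wh\beta^g$ is
\[
\phi_{ig}=H_g^{-1}\Big[\frac{\one\{i\in T_g\}}{r_g}(\wh P_it-\eta_g)-\wh\mu_i\{(t-\eta_g)\ell_g\}\Big].
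\]
Set $\phi_i=\phi_{i1}-\phi_{i2}$ and
\[
U_g=\sqrt\nu\sum_iw_i\phi_{ig},\qquad \Sigma_g=\nu^{-1}\Cov(U_g),\qquad \Sigma=\nu^{-1}\Cov(U_1-U_2).
\]
Note that $\E U_g=\sqrt\nu(\beta_*^g-b_g)$. Define $\wh\phi_{ig}$ and $\wh\phi_i$ by replacing $\eta_g$, $\ell_g$ and $H_g$ with
\[
\bar T^g,\qquad \wh\ell_g=\frac{e^{t^\top\wh\beta^g}}{\wh\mu_0e^{t^\top\wh\beta^g}},\qquad
\wh H_g=\wh\mu_0\{(t-\bar T^g)(t-\bar T^g)^\top\wh\ell_g\}.
\]
For an array $a=(a_i)_{i\le n}$ of vectors, let $\bar a_g=r_g^{-1}\sum_{i\in T_g}w_ia_i$ and
\[
\cS(a)=\nu\sum_{g=1}^2\sum_{i\in T_g}w_i^2(a_i-\bar a_g)(a_i-\bar a_g)^\top .
\]
The covariance estimate and the Wald statistic are
\[
\wh\Sigma=\nu^{-1}\cS(\wh\phi),\qquad W=\wh\theta^\top\wh\Sigma^{-1}\wh\theta .
\]
This is the sandwich formula of YQL's Corollary 2, with only the between-individual sum of squares kept in the covariance of the bin counts. That sum already includes the sampling variation of the cells. All statements about $\wh\Sigma$ and $W$ refer to this version.

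\subsection{Asymptotic Properties}

\begin{theorem}[Existence and rate]\label{thm:rate}
Under Assumptions~\ref{ass:design} and \ref{ass:var}, equation \eqref{eq:score} has a unique solution with probability tending to one, and $\wh\beta^g-\beta_*^g=O_p(\nu^{-1/2})$.
\end{theorem}

Normality depends on the extreme cells. Put $z=t/\sqrt\nu$ and, for $a>0$,
\[
k_{i,a}=\frac{\nu w_i}{m_i}\,\Pi\big(\ell_g\,e^{a|z|}\one\{|z|>1\}\big).
\]
The \emph{exponential Lindeberg condition} for group $g$ is
\begin{equation}
\sum_{i=1}^n\E\big[1\wedge m_iP_i(1\wedge k_{i,a})\big]\to0\quad\text{for every }a>0.\tag{$\mathrm L_g$}
\end{equation}
By Lemma~\ref{lem:laplace} below, it is equivalent to
\[
L_g(a):=\nu\,\wh\mu_0\big(\ell_ge^{a|z|};|z|>1\big)\pto0\quad\text{for every }a>0 .
\]
When $b_1=b_2$ the two conditions coincide, and we write $(\mathrm L)$ and $L(a)$.

\begin{theorem}[Exact condition for asymptotic normality]\label{thm:main}
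Let Assumptions~\ref{ass:design} and \ref{ass:var} hold.
\begin{enumerate}[(a)]
\item Condition $(\mathrm L_g)$ implies $\sqrt\nu(\wh\beta^g-b_g)=U_g+o_p(1)$. If $(\mathrm L_1)$ and $(\mathrm L_2)$ hold, then $\nu(\wh\Sigma-\Sigma)\pto0$. If in addition $\nu\Sigma$ is nondegenerate, then
\[
\Sigma^{-1/2}(\wh\theta-\theta_*)\dto\cN(0,I_p),\qquad \wh\Sigma^{-1/2}(\wh\theta-\theta_*)\dto\cN(0,I_p).
\]
\item If $\nu\Sigma_g$ is nondegenerate, then $\Sigma_g^{-1/2}(\wh\beta^g-\beta_*^g)\dto\cN(0,I_p)$ if and only if $(\mathrm L_g)$ holds.
\item Suppose that $\nu\Sigma$ is nondegenerate and that
\begin{equation}\label{eq:local}
b_1=b_2,\qquad r_1U_1+r_2U_2=o_p(1).
\end{equation}
Then $\Sigma^{-1/2}(\wh\theta-\theta_*)\dto\cN(0,I_p)$ if and only if $(\mathrm L)$ holds.
\end{enumerate}
\end{theorem}

Parts (a) and (b) cover the null, local alternatives and fixed alternatives. Condition \eqref{eq:local} describes the null and local alternatives with negligible smoothing. Indeed, if $b_1=b_2=0$ and $\Pi$ is a probability kernel, then
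\begin{equation}\label{eq:sum}
r_1\phi_{i1}+r_2\phi_{i2}=H_1^{-1}\wh P_i(t-\Pi t),
\end{equation}
so \eqref{eq:local} holds whenever $\bar P|t-\Pi t|=o(\nu^{-1/2})$.

\begin{rem}[Optimal rate]
With $n_g=|T_g|$, the weights $w_i=r_g/n_g$ give $\nu\asymp n_1\wedge n_2$ for all cell counts. This rate cannot be improved in general. Suppose $n_1\le n_2$, and take a null model with bounded $t$ and nonsingular $\Cov_{\cD_1}(P_it)$. Multiply $\cD_1$ by the density $1+n_1^{-1/2}a^\top(P_it-\xi^1)$, where $a\ne0$. The $\chi^2$-divergence between the two laws of the data stays bounded. The mean $\xi^1$ moves by order $n_1^{-1/2}$, so the target moves by at least that order. No estimator can therefore have error $o_p(n_1^{-1/2})$ under both laws.
\end{rem}

\subsection{Carrier Density: Trimming and Bandwidth}

The \emph{polynomial setting} means that $t(y)=(y,\dots,y^p)^\top$ on $\R$ and that $\Pi(y,\cdot)$ is the law of $y+h\zeta$. Here $0\le h\to0$, and $\zeta$ is a fixed symmetric variable with $|\zeta|\le1$ and variance $\sigma^2>0$. The binomial theorem gives, for $|h|\le1$,
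\begin{equation}\label{eq:shift}
|t(y+h\zeta)-t(y)|\le C|h|(1+|t(y)|),\qquad |\Pi t-t|\le Ch^2(1+|t|).
\end{equation}

To \emph{trim the carrier at $\tau$} is to restrict each $\wh\mu_i$ to $\{|t|\le\tau\}$ when computing $\wh\beta^g$ and $\wh\Sigma$. The moments $\wh P_it$ and $\bar T^g$ still use all cells. The device resembles truncated importance sampling (Ionides, 2008).

\begin{theorem}[Inference for arbitrary cell counts]\label{thm:trim}
Let Assumption~\ref{ass:design} hold.
\begin{enumerate}[(a)]
\item Under Assumption~\ref{ass:var}, trim the carrier at $\sqrt\nu$. Then the conclusions of Theorems~\ref{thm:rate} and \ref{thm:main}(a) hold without $(\mathrm L_1)$ and $(\mathrm L_2)$, with the same $U_g$, $\theta_*$ and $\Sigma$.
\item In the polynomial setting, let $V=\Cov(\bar T^1-\bar T^2)$. Suppose that $\nu V$ is nondegenerate and $\xi^1-\xi^2=O(\nu^{-1/2})$. For any $h\to0$, trimming at $\tau=\sqrt\nu\wedge h^{-2}$ gives
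\[
W=(\bar T^1-\bar T^2)^\top V^{-1}(\bar T^1-\bar T^2)+o_p(1).
\]
In particular, $W\dto\chi_p^2$ when $\xi^1=\xi^2$.
\end{enumerate}
\end{theorem}

The trimmed test thus needs no undersmoothing. Confidence regions for the unsmoothed target of YQL do need it.

\begin{proposition}[Exact bandwidth condition]\label{prop:band}
In the polynomial setting, let Assumption~\ref{ass:design} hold with $\cD_1,\cD_2$ fixed and $r_1\to r$. Suppose that $P_\infty=rP^{(1)}+(1-r)P^{(2)}$ has at least $p+1$ support points, and put $\psi(\beta)=\log P_\infty e^{t^\top\beta}$. Suppose that $\nabla\psi(\beta_\infty^g)=\xi^g$ and that $\psi(2\beta)<\infty$ for $\beta$ near $\beta^g_\infty$, $g=1,2$.

Then, for large $n$, the population equations with carriers $\bar P$ and $\mu_0$ have solutions $\beta^g$ and $b_g$, respectively. Assumption~\ref{ass:var}, $(\mathrm L_1)$ and $(\mathrm L_2)$ hold, and
\[
\theta_*=\beta^1-\beta^2+h^2\{\kappa_1-\kappa_2+o(1)\},
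\]
where, with $\E_\beta$ denoting expectation under $e^{t^\top\beta-\psi(\beta)}dP_\infty$,
\[
\kappa_g=-\frac{\sigma^2}2\{\nabla^2\psi(\beta)\}^{-1}\nabla_\beta\E_\beta\{(\beta^\top t')^2+\beta^\top t''\}\Big|_{\beta=\beta^g_\infty}.
\]
If $\nu\Sigma$ is nondegenerate and $\kappa_1\ne\kappa_2$, then $\wh\Sigma^{-1/2}\{\wh\theta-(\beta^1-\beta^2)\}\dto\cN(0,I_p)$ if and only if $\nu h^4\to0$.
\end{proposition}

\begin{rem}[Choice of bandwidth]
For $p=1$ we have $\kappa_g=-\sigma^2\beta_\infty^g/\psi''(\beta^g_\infty)$. These two numbers have opposite signs whenever the group means differ. The bandwidth $h=\nu^{-1/5-2\delta}$ allowed in YQL's Remark 4.2 is then too large if $\delta<1/40$, and the coverage of the Wald interval tends to zero.
\end{rem}

\subsection{Number of Cells per Individual}

We now return to the untrimmed estimator, in the polynomial setting. A \emph{design} is a sequence of groups, cell counts and bandwidths, with $w_i=m_i/N$, that satisfies Assumption~\ref{ass:design}(i) and $\nu h^4\to0$. Its size-biased mean cell count is
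\[
\bar m=N/\nu=\sum_im_i^2\Big/\sum_im_i .
\]
A \emph{null model} is a fixed pair $\cD_1,\cD_2$ with a common mean measure $P$, such that $P|t|^2<\infty$ and both matrices $B_g=\Cov_{\cD_g}(P_it)$ are nonsingular.

For every design and null model, \eqref{eq:sum} and \eqref{eq:shift} show that $b_1=b_2=0$ satisfies Assumption~\ref{ass:var} and \eqref{eq:local}. Moreover $\theta_*=0$ and $H_1=H_2\to H:=\Cov_P(t)$. Since $\Cov(\wh P_it)\succeq B_g$ for $i\in T_g$,
\begin{equation}\label{eq:lower}
\nu\Sigma\succeq\min_g\lambda_{\min}(B_g)\,H_1^{-2},
\end{equation}
so $\nu\Sigma$ is nondegenerate.

\begin{theorem}[Sharp cell-count threshold]\label{thm:cells}
Fix a design, $q\ge2$ and $\alpha\in(0,1)$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\bar m=O(1)$ if $q=2$, and $\bar m=O(\nu^{q/2-1}\log^q\nu)$ if $q>2$.
\item $\Sigma^{-1/2}\wh\theta\dto\cN(0,I_p)$ in every null model with $P|t|^q<\infty$.
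\item $\Pr(W>\chi^2_{p,1-\alpha})\to\alpha$ in every null model with $P|t|^q<\infty$.
\end{enumerate}
If (i) fails, there is such a model on the nonnegative integers with $\limsup\Pr(W>\chi^2_{p,1-\alpha})>\alpha$.
\end{theorem}

The next theorem describes how normality breaks down. Let $\ve$ be the last coordinate vector of $\R^p$, and let $v=H^{-1}\ve/(\ve^\top H^{-1}\ve)$.

\begin{theorem}[Critical limit law]\label{thm:limit}
Consider a design and a null model on $[0,\infty)$. Suppose that $r_1,r_2$ converge, with limits denoted by the same symbols, that $\nu\Sigma\to\Omega$, and that $(1+\max_{ij}Y_{ij})^{p-2}=o_p(\sqrt\nu)$. Suppose that, for some $c\in(0,\infty)$,
\begin{equation}\label{eq:crit}
L(a)\pto0\quad(0<a<c),\qquad L(a)\pto\infty\quad(a>c).
\end{equation}
Let $D\sim\cN(0,\Omega)$ and $\omega=(c/r_1)\one\{r_2D_p>c\}-(c/r_2)\one\{r_1D_p<-c\}$. Then
\begin{align*}
\sqrt\nu\,\wh\theta&\dto D-(r_2D_p-c)_+v+(-r_1D_p-c)_+v,\\
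W&\dto (D+\omega v)^\top\Omega^{-1}(D+\omega v).
\end{align*}
The limiting rejection probability is at least $\alpha$. It exceeds $\alpha$ if $c^2<r_2^2\,\Omega_{pp}\,\chi^2_{p,1-\alpha}$.
\end{theorem}

The distortion can be large. For $p=1$, $r_1=r_2=1/2$ and $2c=0.98\sqrt\Omega$, the formula gives a nominal 5\% test the limiting size $\Pr\{|\cN(0,1)|>0.98\}\approx0.33$.

\section{Application to the Poisson--Gamma Model}

In the first simulation model of YQL, $P_i$ is Poisson with a Gamma distributed mean $\lambda_i$. The mean measure $P$ is negative binomial. For $p\ge2$ we therefore have $Pe^{t^\top\beta}=\infty$ whenever $\beta_p>0$, and the uniform convergence assumption of YQL fails on every neighborhood of zero. Theorem~\ref{thm:main} settles this case.

\begin{proposition}\label{prop:pg}
Let $p\ge2$, let the $\lambda_i$ have one fixed Gamma law in both groups, and take a design with $m_i\equiv m\ge16$. Put
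\[
c_n=\frac{\sqrt n\,(\log\log m)^p}{(\log m)^{p-1}} .
\]
Then $\Sigma^{-1/2}\wh\theta\dto\cN(0,I_p)$ if and only if $c_n\to\infty$, and in that case $W\dto\chi^2_p$. If $c_n\to c\in(0,\infty)$ and $r_1$ converges, the limits of Theorem~\ref{thm:limit} hold with this $c$.
\end{proposition}

In particular, the untrimmed test is valid in this model whenever $m$ grows at most polynomially in $n$.

\section{Conclusion}

Under finite variances, the SEF coefficients converge at the parametric rate, and the exponential Lindeberg condition decides whether the usual normal approximation applies. Sampling more cells from the same individuals can invalidate that approximation. Trimming the carrier prevents this at no first-order cost.

Some questions remain open. For the contrast, necessity is proved under \eqref{eq:local}; under fixed alternatives it is proved for each group's coefficients. For the Wald test, necessity is proved over moment classes and not for each distribution separately. We have not treated growing $p$ or degenerate $\nu\Sigma$.

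\section*{SUPPLEMENTARY MATERIALS}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

This supplement contains all proofs. Assumption~\ref{ass:design} is in force throughout, and $C$ denotes a constant that does not depend on $n$.

\section{Technical Lemmas}

For an array $a=(a_i)$ put $\|a\|=(\nu\sum_iw_i^2|a_i|^2)^{1/2}+\sum_iw_i|a_i|$. Since $\nu\sum_iw_i^2=1$ and $\nu\ge1$, the Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:norm}
\begin{gathered}
|\cS(a)-\cS(a')|\le C\|a-a'\|(\|a\|+\|a'\|),\\
\|a\|\le2\sqrt\nu\sum_iw_i|a_i|,\qquad \E\|(\wh P_if)_i\|\le C(\bar P|f|^2)^{1/2}.
\end{gathered}
\end{equation}
The first lemma is a weighted form of standard facts about clustered means; compare Hansen and Lee (2019).

\begin{lemma}\label{lem:avg}
Let $a_i=\wh P_if_g$ for $i\in T_g$.
\begin{enumerate}[(a)]
\item If $|f_1|,|f_2|$ are u.i.\ under $\bar P$, then $\sum_iw_i(a_i-\E a_i)\pto0$.
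\item If $|f_1|^2,|f_2|^2$ are u.i.\ under $\bar P$, then the vectors $V_i=\sqrt\nu w_i(a_i-\E a_i)$ satisfy $\sum_i\E|V_i|^2=O(1)$ and $\sum_i\E(|V_i|^2;|V_i|>\epsilon)\to0$ for every $\epsilon>0$. Moreover $\cS(a)-\Cov(\sum_iV_i)\pto0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=1,2$, Jensen's inequality gives $\E(|a_i|^k-K)_+\le P^{(g)}(|f_g|^k-K)_+$. Hence $|a_i|^k$ inherits uniform integrability, uniformly in $i$.

An average of independent, centered, uniformly integrable variables tends to zero in $L^1$ when its largest weight tends to zero. To see this, truncate the variables and bound the variance of the truncated part. Using the weights $w_i$ proves (a).

The bounds on $V_i$ follow from $\nu\sum_i w_i^2=1$ and $\nu\max_i w_i^2\to0$. By (a), replacing $\bar a_g$ with the common value of $\E a_i$ on $T_g$ changes $\cS(a)$ by $o_p(1)$. The same law of large numbers, with weights $\nu w_i^2$, completes (b).
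\end{proof}

In particular, under Assumption~\ref{ass:var}, $U_g=O_p(1)$ and $\bar T^g-\eta_g=O_p(\nu^{-1/2})$. The vector $(U_1,U_2)$ has a Gaussian limit along any subsequence on which its mean and covariance converge.

\begin{lemma}\label{lem:laplace}
For each $a>0$, the sum in $(\mathrm L_g)$ tends to zero if and only if $L_g(a)\pto0$.
\end{lemma}

\begin{proof}
We have $L_g(a)=\sum_{ij}k_{i,a}(Y_{ij})$. With $\pi_i=P_i(1-e^{-k_{i,a}})$ and $x_i=\E\{1-(1-\pi_i)^{m_i}\}$, independence gives $\E e^{-L_g(a)}=\prod_i(1-x_i)$. This product tends to one if and only if $\sum_ix_i\to0$. Finally, $1-(1-\pi)^m\asymp1\wedge m\pi$ and $1-e^{-k}\asymp1\wedge k$, with universal constants.
\end{proof}

The next lemma says that a sum of nonnegative terms cannot vanish only on an event determined by an asymptotically Gaussian sum. It is in the spirit of the mixing property of R\'enyi (1958).

\begin{lemma}\label{lem:indep}
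Let $(S_i,V_i)_{i\le n}$ be independent pairs, with $S_i\ge0$ and $\sum_i\Pr(|V_i|>1/3)\to0$. Suppose that $U=u_n+\sum_iV_i$, with $u_n$ non-random, has a nondegenerate Gaussian limit. Let $S=\sum_iS_i$, and let $\cB$ be a fixed open ball of radius one. If $S\one\{U\in\cB\}\pto0$, then $S\pto0$.
\end{lemma}

\begin{proof}
Otherwise $s_n=\sum_i\E(1\wedge S_i)\ge s>0$ along a subsequence. Put $X_i=(1\wedge S_i)/s_n$ and $X=\sum_iX_i$. Then $X_i\le1/s$, $\E X=1$, $\E X^2\le1+1/s$ and $X\le S/s$. Uniform integrability gives $\E(X;U\in\cB)\to0$.

Let $\cB'$ and $\cB''$ be the concentric balls of radii $2/3$ and $1/3$. For some $\delta>0$, all large $n$ and all $i$,
\[
\Pr(U-V_i\in\cB')\ge\Pr(U\in\cB'')-\Pr(|V_i|>1/3)\ge\delta .
\]
Since $U-V_i$ is independent of $(X_i,V_i)$,
\[
\E(X;U\in\cB)\ge\delta\sum_i\E(X_i;|V_i|\le1/3)\ge\delta\Big\{1-s^{-1}\sum_i\Pr(|V_i|>1/3)\Big\}\to\delta .
\]
This is a contradiction.
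\end{proof}

\section{Local Expansion and Proof of Theorem~\ref{thm:rate}}\label{sec:exp}

Let Assumption~\ref{ass:var} hold. Fix $g$ and drop it from the notation, so that $\phi_i$ stands for $\phi_{ig}$ in this section. Define
\[
d\wh Q=\ell\,d\wh\mu_0,\qquad A=\{|z|\le1\},\qquad \Lambda=\nu\wh Q(\,\cdot\cap A^c),\qquad
\tilde z=\frac{t-\bar T}{\sqrt\nu},\qquad \rho=1\wedge|z| .
\]
Thus $\E\wh Q=Q$ and $L(a)=\Lambda e^{a|z|}$. Assumption~\ref{ass:var}(ii) gives $Q\{(1+|t|^2)\rho\}\to0$. By Markov's inequality,
\begin{equation}\label{eq:small}
\wh Q\{(1+|t|^2)\rho\}=o_p(1),\qquad \Lambda1\le\Lambda|z|\le\Lambda|z|^2=\wh Q(|t|^2;A^c)=o_p(1).
\end{equation}
The following lemma contains Theorem~\ref{thm:rate}. Its localization step is the usual convexity argument (Hjort and Pollard, 1993).

\begin{lemma}\label{lem:exp}
With probability tending to one, \eqref{eq:score} has a unique solution. Put $\wh u=\sqrt\nu(\wh\beta-b)$ and $\wh s=\wh u^\top z$. Then $\wh u=O_p(1)$, $\Lambda e^{\wh s}=O_p(1)$, and
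\begin{equation}\label{eq:key}
H(U-\wh u)=\Lambda(ze^{\wh s})+o_p(1).
\end{equation}
\end{lemma}

\begin{proof}
For $f=1,\ t,\ tt^\top$ we have $\wh Qf-Qf\pto0$. Indeed, $|\Pi(\ell f\one\{|t|\le K\})|\le(1+K)F$, so Lemma~\ref{lem:avg}(a) applies to the truncated part. The remainder is controlled in mean by Assumption~\ref{ass:var}(ii).

For $|u|\le K$ we have $|e^{u^\top z}\one_A-1|\le C_K\rho$. Hence \eqref{eq:small} gives, for the same $f$,
\begin{equation}\label{eq:bulk}
\sup_{|u|\le K}\big|\wh Q(fe^{u^\top z};A)-Qf\big|\pto0 .
\end{equation}

Let $G(u)=\sqrt\nu\,\wh Q\{(t-\bar T)e^{u^\top z}\}$. It is a positive multiple of the gradient of the convex function $\log\wh\mu_0e^{t^\top\beta}-\beta^\top\bar T$ at $\beta=b+u/\sqrt\nu$. The contribution of $A$ to $G(u)$ is
\[
\sqrt\nu\,\wh Q(t-\bar T)-\Lambda\tilde z+\int_0^1\wh Q\{(t-\bar T)t^\top e^{xu^\top z};A\}\,dx\;u .
\]
The first term equals $\sqrt\nu\,\wh Q(t-\eta)-\sqrt\nu(\bar T-\eta)\wh Q1=-HU+o_p(1)$. The second is $o_p(1)$ by \eqref{eq:small}. The integral is $H+o_p(1)$ by \eqref{eq:bulk}. Therefore, uniformly on $|u|\le K$,
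\begin{equation}\label{eq:G}
G(u)=H(u-U)+\Lambda(\tilde ze^{u^\top z})+o_p(1).
\end{equation}

Apply the inequality $(s-x)e^s\ge e^s-e^x$ with $s=u^\top z$ and $x=u^\top\bar T/\sqrt\nu$. As $\Lambda1=o_p(1)$, we obtain, again uniformly,
\begin{equation}\label{eq:coer}
u^\top G(u)\ge u^\top H(u-U)+\Lambda e^{u^\top z}-o_p(1).
\end{equation}
For large $K$ and $n$, the right side is positive on $|u|=K$ with probability arbitrarily close to one. The convex function then has a minimizer inside the ball. The covariance of $t$ under $\wh Q/\wh Q1$ is $H+o_p(1)$. With probability tending to one, $t$ is thus not confined to a hyperplane under $\wh\mu_0$, and the function is strictly convex. This proves existence, uniqueness and $\wh u=O_p(1)$.

Setting $u=\wh u$ in \eqref{eq:coer} gives $\Lambda e^{\wh s}=O_p(1)$. We may therefore replace $\tilde z$ by $z$ in \eqref{eq:G} at $u=\wh u$, which gives \eqref{eq:key}.
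\end{proof}

\begin{lemma}\label{lem:cov}
We have $\wh Qe^{\wh s}=1+o_p(1)$ and
\[
\wh H=H+R+o_p(1),\qquad R=\Lambda(\tilde z\tilde z^\top e^{\wh s})/\wh Qe^{\wh s}.
\]
Moreover $\wh H\wh\phi_i=H\phi_i-d_i+\epsilon_i$, where $\|(\epsilon_i)_i\|=o_p(1)$ and, for every random matrix $M$,
\[
\|(Md_i)_i\|\le2\Lambda(|M\tilde z|e^{\wh s})/\wh Qe^{\wh s}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:bulk}, $\wh Qe^{\wh s}=1+o_p(1)+\nu^{-1}\Lambda e^{\wh s}=1+o_p(1)$. Since $\wh\ell=\ell e^{\wh s}/\wh Qe^{\wh s}$, splitting $\wh H$ over $A$ and $A^c$ gives its expansion.

Take $d_i=\wh\mu_i\{(t-\bar T)\wh\ell;A^c\}$. The stated bound follows from \eqref{eq:norm}. For the remainder, note that
\[
|(t-\bar T)\wh\ell\one_A-(t-\eta)\ell|\le(1+|t|)\ell\,\{o_p(1)+O_p(1)\rho\},
\]
with random factors that do not depend on $y$. Thus, uniformly in $i$,
\[
|\epsilon_i|\le o_p(1)(1+\wh P_iF)+O_p(1)\wh P_iF',\qquad F'=\Pi\{(1+|t|)\ell\rho\}\le F .
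\]
Now $\bar PF'=Q\{(1+|t|)\rho\}\to0$ and $\bar PF'^2\le K\bar PF'+\bar P(F^2;F>K)$. Hence $\bar PF'^2\to0$, and \eqref{eq:norm} finishes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:trim}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: sufficiency.} Under $(\mathrm L_g)$, on the event $|\wh u|\le K$,
\[
\Lambda(|z|e^{\wh s})\le\Lambda(|z|^2e^{\wh s})\le L_g(K+2)=o_p(1).
\]
Then \eqref{eq:key} gives $\wh u=U+o_p(1)$. With probability tending to one, $|\tilde z|\le2|z|$ on $A^c$. Lemma~\ref{lem:cov} therefore gives $\wh H_g-H_g=o_p(1)$ and $\|(\wh\phi_{ig}-\phi_{ig})_i\|=o_p(1)$. If both conditions hold, \eqref{eq:norm} and Lemma~\ref{lem:avg}(b) yield $\nu(\wh\Sigma-\Sigma)\pto0$. The Lindeberg--Feller theorem now proves (a) and the sufficiency in (b) and (c).

\emph{Step 2: extreme cells can only shrink the estimate.} To prove necessity, it suffices to work along a subsequence on which $r_g$, $H_g$, and the mean and covariance of $(U_1,U_2)$ converge. Write $|x|_H^2=x^\top Hx$ and
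\[
J=\Lambda\{\wh s(e^{\wh s}-1)\}\ge0 .
\]
Multiply \eqref{eq:key} by $\wh u^\top$ and use $\Lambda\wh s=o_p(1)$. This gives $\wh u^\top H(U-\wh u)=J+o_p(1)$, that is,
\begin{equation}\label{eq:pyth}
|U|_H^2=|\wh u|_H^2+|U-\wh u|_H^2+2J+o_p(1).
\end{equation}
This is an approximate form of the contraction property of proximal maps (Moreau, 1965).

We use the following fact. If real variables $X_n$ and $X_n'$ have the same limit law and $X_n\ge X_n'-o_p(1)$, then $X_n-X_n'\pto0$. Indeed, the mean of $\arctan X_n-\arctan X_n'$ and the mean of its negative part both tend to zero. The difference thus tends to zero in $L^1$, and tightness gives the claim.

The convergence in (b) says that $\wh u$ and $U$ have the same nondegenerate Gaussian limit. The fact and \eqref{eq:pyth} give
\begin{equation}\label{eq:J}
\wh u-U=o_p(1),\qquad J=o_p(1).
\end{equation}
The convergence in (c) says that $\wh u_1-\wh u_2$ and $D_n=U_1-U_2$ have the same limit. By \eqref{eq:local}, $U_1=r_2D_n+o_p(1)$ and $U_2=-r_1D_n+o_p(1)$. Hence, by \eqref{eq:pyth},
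\[
|\wh u_1-\wh u_2|_H\le|\wh u_1|_H+|\wh u_2|_H\le|U_1|_H+|U_2|_H+o_p(1)=|D_n|_H+o_p(1).
\]
By the fact, the two ends differ by $o_p(1)$. Since $|\wh u_g|_H\le|U_g|_H+o_p(1)$ for each $g$, we get $|\wh u_1|_H=|U_1|_H+o_p(1)$. So \eqref{eq:J} holds for $g=1$, and $U_1$ has a nondegenerate Gaussian limit.

\emph{Step 3: from \eqref{eq:J} to the Lindeberg condition.} Fix $a>0$. The $2p$ cones $\mathcal C_e=\{z:e^\top z\ge|z|/\sqrt p\}$, where $e$ ranges over the signed coordinate vectors, cover $\R^p$. Fix $e$, and let $\cB$ be the unit ball centered at $(a+3)\sqrt p\,e$.

If $U\in\cB$ and $|\wh u-U|\le1$, then $\wh s\ge(a+1)|z|$ on $\mathcal C_e$. When also $|z|>1$, it follows that $\wh s\{\exp(\wh s)-1\}\ge\exp(\wh s-1)\ge\exp(a|z|)$. On this event,
\[
S:=\Lambda\{\exp(a|z|);z\in\mathcal C_e\}\le J .
\]
Thus \eqref{eq:J} gives $S\one\{U\in\cB\}\pto0$. The variable $S$ is a sum of nonnegative contributions from independent individuals. Lemmas~\ref{lem:avg}(b) and \ref{lem:indep} give $S\pto0$. Summing over the cones gives $L_g(a)\pto0$, and Lemma~\ref{lem:laplace} completes the proof.
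\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trim}]
(a) The trimmed score is exactly the contribution of $A$ to $G(u)$. The proof of Lemma~\ref{lem:exp} shows that it equals $H(u-U)+o_p(1)$, uniformly on bounded sets. Strict convexity follows from \eqref{eq:bulk} at $u=0$. The same localization gives existence, uniqueness and $\wh u=U+o_p(1)$. The proof of Lemma~\ref{lem:cov} applies with $R=0$ and $d_i=0$. We conclude as in Step 1 above.

(b) We verify Assumption~\ref{ass:var} for the trimmed kernel. Let $\bar\xi=\bar Pt$ and $\bar H=\Cov_{\bar P}(t)$. For $i\in T_g$ we have $\Cov(\wh P_it)\preceq\Cov_{P^{(g)}}(t)\preceq\bar H/r_g$. Hence $\nu V\preceq C\bar H$, and $\bar H$ is nondegenerate. By \eqref{eq:shift}, $|t|^2$ is u.i.\ under $\mu_0$, $\mu_0t=\bar\xi+O(h^2)$ and $\Cov_{\mu_0}(t)=\bar H+o(1)$.

Let $\psi_\tau(b)=\log\mu_0(e^{t^\top b};|t|\le\tau)$. We have $\tau\to\infty$, $h^2\le1/\tau$ and $\mu_0(1+|t|;|t|>\tau)=O(1/\tau)$. Therefore $\nabla\psi_\tau(0)-\bar\xi=O(1/\tau)$. For $|b|\le K/\tau$,
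\[
|e^{t^\top b}\one\{|t|\le\tau\}-1|\le C_K(1\wedge|t|/\tau),
\]
so $\nabla^2\psi_\tau(b)=\bar H+o(1)$ uniformly on this ball. For large $K$ and $n$, it follows that $b^\top\{\nabla\psi_\tau(b)-\bar\xi\}>0$ on $|b|=K/\tau$. Hence some $b=O(1/\tau)$ solves $\nabla\psi_\tau(b)=\bar\xi$.

Take $b_1=b_2=b$. The tilt is bounded on $\{|t|\le\tau\}$ and $\eta_g=\bar\xi$, so Assumption~\ref{ass:var} holds. Also $L(a)=0$, because $\tau\le\sqrt\nu$. The carrier terms cancel in $\phi_{i1}-\phi_{i2}$, which gives
\[
U_1-U_2=\sqrt\nu H_1^{-1}(\bar T^1-\bar T^2),\qquad \Sigma=H_1^{-1}VH_1^{-1}.
\]
Theorem~\ref{thm:main}(a) gives the result.
\end{proof}

\section{Proofs of Theorems~\ref{thm:cells} and \ref{thm:limit}}

We prove Theorem~\ref{thm:limit} first, since it supplies the counterexample in Theorem~\ref{thm:cells}.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Step 1: the estimates.} Fix $g$. On the support of $\Lambda$ we have $y\ge-1$ and $|t(y)|\ge\sqrt\nu$. Hence $y\to\infty$, $z/|z|\to\ve$ and $\wh s=|z|\{\ve^\top\wh u+o_p(1)\}$, all uniformly. Put $\gamma=\Lambda(|z|e^{\wh s})$. The last coordinate of \eqref{eq:key} shows that $\gamma=O_p(1)$, and then
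\begin{equation}\label{eq:gamma}
U-\wh u=\gamma H^{-1}\ve+o_p(1).
\end{equation}

Fix a small $\epsilon>0$. The following statements hold outside events of vanishing probability. If $\ve^\top\wh u>c+2\epsilon$, then $\gamma\ge L(c+\epsilon)$, so this case has vanishing probability by \eqref{eq:crit}. If $\ve^\top\wh u<c-3\epsilon$, then
\begin{equation}\label{eq:inactive}
\gamma\le\Lambda(|z|^2e^{\wh s})\le C_\epsilon L(c-\epsilon)=o_p(1).
\end{equation}
Together with \eqref{eq:gamma} and $\gamma\ge0$, these facts give $\ve^\top\wh u=(\ve^\top U)\wedge c+o_p(1)$. Thus
\[
\wh u=U-(\ve^\top U-c)_+v+o_p(1).
\]
Since $(U_1,U_2)\dto(r_2D,-r_1D)$, the first limit follows.

\emph{Step 2: the estimated influences.} On $\{\ve^\top U_g<c-4\epsilon\}$, Lemma~\ref{lem:cov} and \eqref{eq:inactive} give $\|(\wh\phi_{ig}-\phi_{ig})_i\|=o_p(1)$.

On $\{\ve^\top U_g>c+\epsilon\}$, $\gamma$ is bounded away from zero in probability. For each $K$,
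\[
\Lambda(|z|e^{\wh s};|z|\le K)\le e^{K|\wh u|}\Lambda|z|=o_p(1).
\]
Hence $\Lambda(|z|^2e^{\wh s})\ge K\gamma-o_p(1)$, and $R_{pp}\pto\infty$ on this event. For $k<p$ we have $\tilde z_k^2/|z|\le O_p(1)y^{p-2}/\sqrt\nu=o_p(1)$ on the support of $\Lambda$. So $R_{kk}=o_p(1)$, and $R_{kp}=o_p(R_{pp}^{1/2})$ because $R$ is positive semidefinite.

Let $H_-$ be the leading $(p-1)\times(p-1)$ block of $H$, and let $\Delta=\mathrm{diag}(1,\dots,1,\wh H_{pp}^{-1/2})$. On the same event, $\Delta\wh H\Delta\pto\mathrm{diag}(H_-,1)$. Inverting gives
\[
\wh H^{-1}\pto\mathrm{diag}(H_-^{-1},0)=(I-v\ve^\top)H^{-1}.
\]
This matrix annihilates $\ve$, so $\Lambda(|\wh H^{-1}\tilde z|e^{\wh s})=o_p(1)\gamma=o_p(1)$. Lemma~\ref{lem:cov} now gives $\|(\wh\phi_{ig}-(I-v\ve^\top)\phi_{ig})_i\|=o_p(1)$ on this event.

\emph{Step 3: the Wald statistic.} By \eqref{eq:sum} and \eqref{eq:shift}, the arrays $(\phi_{i1})_i$ and $(\phi_{i2})_i$ equal $r_2\phi$ and $-r_1\phi$ up to $o_p(1)$ in norm. Let $D_n=U_1-U_2$. Away from the two boundaries, Steps 1 and 2 and \eqref{eq:norm} give
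\[
\nu\wh\Sigma=M\Omega M^\top+o_p(1),\qquad \sqrt\nu\,\wh\theta=M(D_n+\omega_nv)+o_p(1),
\]
where
\[
(M,\omega_n)=\begin{cases}
(I-r_2v\ve^\top,\ c/r_1), & r_2\ve^\top D_n>c,\\
(I-r_1v\ve^\top,\ -c/r_2), & r_1\ve^\top D_n<-c,\\
(I,\ 0), & \text{otherwise}.
\end{cases}
\]
Here we used $\ve^\top v=1$, which gives $Mv=r_1v$ in the first case and $Mv=r_2v$ in the second. The determinants of $M$ are $r_1$, $r_2$ and $1$, so $M$ cancels in $W$. The boundaries have limiting probability zero, and letting $\epsilon\downarrow0$ proves the second limit.

\emph{Step 4: the size.} Given $D_p$, the limit of $W$ is $(D_p+\omega)^2/\Omega_{pp}$ plus a possibly noncentral $\chi^2_{p-1}$ variable. The latter is stochastically at least a central one, and $|D_p+\omega|\ge|D_p|$. So the conditional rejection probability is at least that of $D^\top\Omega^{-1}D\sim\chi_p^2$.

Put $x=(\Omega_{pp}\chi^2_{p,1-\alpha})^{1/2}$. If $c/r_2<x$, the event $\{\max(c/r_2,\,x-c/r_1)<D_p<x\}$ has positive probability. On it the first conditional probability equals one and the second is less than one.
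\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
Let $\Gamma(x)=x/\{\nu^{q/2-1}\log^q(ex)\}$. Condition (i) is equivalent to $\Gamma(\bar m)=O(1)$. This is clear for $q=2$. For $q>2$, both conditions are automatic along indices with $\bar m\le\nu^{q/2-1}$. Along the other indices, each of them forces $\log(e\bar m)\asymp\log\nu$.

\emph{Sufficiency.} By \eqref{eq:shift}, $\Pi(e^{a|z|}\one\{|z|>1\})\le e^{2a|z|}\one\{|z|>1/2\}$ for large $n$. For $x>1/2$,
\[
\bar m\wedge e^{2ax}\le C_{a,q}\,x^q\,\bar m/\log^q(e\bar m).
\]
To see this, bound the left side by $\bar m$ if $4ax\ge\log(e\bar m)$, and by $(e\bar m)^{1/2}$ otherwise. Since $\nu w_i/m_i=1/\bar m$, the sum in $(\mathrm L)$ is at most
\[
\nu P(\bar m\wedge e^{2a|z|};|z|>1/2)\le C_{a,q}\,\Gamma(\bar m)\,P(|t|^q;|t|>\sqrt\nu/2)\to0 .
\]
Theorem~\ref{thm:main}(a) gives (ii) and (iii).

\emph{Necessity.} If (i) fails, pass to a subsequence on which $\Gamma(\bar m)\to\infty$ and $r_2$ converges. Put $m'=\bar m\wedge\nu^q$. Then $m'\ge\Gamma(m')\to\infty$.

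Let $P_i^0$ be uniformly distributed over the probability vectors on $\{0,\dots,p\}$. The matrix $B^0=\Cov(P_i^0t)$ and the marginal covariance $H^0$ of $t$ are nonsingular. Put $\omega_0=\lambda_{\min}(B^0)/\{2\lambda_{\max}(H^0)^2\}$, and fix $c>0$ with $c^2<(\lim r_2)^2\omega_0\chi^2_{p,1-\alpha}$.

We choose indices $n_1<n_2<\cdots$ successively. Evaluating $\nu$ and $m'$ at $n_k$, define
\[
y_k=\big\lceil(c^{-1}\sqrt\nu\log m')^{1/p}\big\rceil,\qquad \pi_k=\frac{k}{\nu m'} .
\]
Write $N_j$ for the total cell count at $n_j$, and set $y_0=p$. Take $n_k$ so large that
\[
\Gamma(m')\ge4^k,\qquad y_k>y_{k-1},\qquad |t(y_{k-1}+1)|\le\sqrt\nu,\qquad N_j\pi_k\le2^{-k}\quad(j<k).
\]
Then $\pi_k|t(y_k)|^q\le Ck/\Gamma(m')\le Ck4^{-k}$. In both groups let
\[
P_i=\Big(1-\sum_{k\ge k_0}\pi_k\Big)P_i^0+\sum_{k\ge k_0}\pi_k\delta_{y_k}.
\]
This is a null model with $P|t|^q<\infty$. For large $k_0$ its matrices $B_g$ and $H$ are close to $B^0$ and $H^0$. By \eqref{eq:lower}, every limit point $\Omega$ of $\nu\Sigma$ then has $\Omega_{pp}\ge\omega_0$.

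Now take $n=n_k$. The probability that some cell exceeds $y_k$ is at most $2^{-k}$. Cells below $y_k$ contribute nothing to $L(a)$. The number of cells equal to $y_k$ is binomial with mean $N\pi_k=k\bar m/m'\ge k$, so its ratio to this mean tends to one in probability. Each such cell contributes $\bar m^{-1}(m')^{a/c+o(1)}$. Since $m'\ge4^k$,
\[
L(a)=(m')^{a/c-1+o_p(1)},
\]
which gives \eqref{eq:crit}. Thus $(\mathrm L)$ fails, and (ii) fails by Theorem~\ref{thm:main}(c).

Finally, $y_k^{p-2}/\sqrt\nu=O(y_k^{-2}\log\nu)\to0$. Theorem~\ref{thm:limit} therefore applies along a further subsequence on which $\nu\Sigma$ converges. By the choice of $c$, the limiting size there exceeds $\alpha$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:band} and \ref{prop:pg}}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
Fix $g$. For some $\delta>0$, the function $\Phi=\exp(t^\top\beta_\infty^g+\delta|t|)$ is square integrable under $P_\infty$. Let $(\beta,h)$ be near $(\beta_\infty^g,0)$. By \eqref{eq:shift}, any fixed polynomial in $y$ multiplied by
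\[
\exp\{\beta^\top t(y+h\zeta)+\tfrac\delta2|t(y+h\zeta)|\}
\]
is bounded by $C\Phi(y)$. Hence $\Psi(\beta,h,r_1)=\log\bar P\Pi e^{t^\top\beta}$ is smooth near $(\beta^g_\infty,0,r)$. It is even in $h$, and at that point its Hessian in $\beta$ is positive definite, by the support condition.

The implicit function theorem gives a smooth solution $b_g(h,r_1)$ of $\nabla_\beta\Psi=\xi^g$. It is even in $h$, and $b_g(0,r_1)=\beta^g$. We have
\[
\partial_h^2\Psi(\beta,0,r)=\sigma^2\E_\beta\{(\beta^\top t')^2+\beta^\top t''\}.
\]
Differentiating the equation twice in $h$ therefore gives $b_g=\beta^g+h^2\{\kappa_g+o(1)\}$.

The same domination gives $F_g\le C\Phi$ and $Q_ge^{\delta|t|/2}\le C$. So Assumption~\ref{ass:var} holds, and $\E L_g(a)\le C\nu e^{-\delta\sqrt\nu/4}\to0$. By Theorem~\ref{thm:main}(a), the centering $\theta_*$ may be replaced by $\beta^1-\beta^2$ exactly when $\sqrt\nu\{\theta_*-(\beta^1-\beta^2)\}\to0$. If $\kappa_1\neq\kappa_2$, this means $\nu h^4\to0$.
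\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pg}]
The coordinates of $P_it$ are polynomials in $\lambda_i$ of degrees $1,\dots,p$. Hence $B_g$ is nonsingular, and we have a null model with $\nu=n$.

Suppose first that $c_n\to c\in(0,\infty)$, and put $x=\log m/\log\log m$. Then
\[
x\log x\sim\log m,\qquad x^p/\sqrt n\sim c^{-1}\log m,\qquad \log n=o(\log m).
\]
For large $n$, only cells with $y\ge y_-:=n^{1/(2p)}/2$ contribute to $L(a)$. With probability tending to one, $\max_i\lambda_i\le\log^2n$ and $\lambda_1\ge1/\log n$. Condition on such values. From $(y/e)^y\le y!\le y^y$ we get, uniformly over $i$ and integers $y\ge y_-$,
\[
P_i\{y\}\le e^{-(1-o(1))y\log y},\qquad P_1\{y\}\ge e^{-(1+o(1))y\log y}.
\]
For each $\epsilon>0$, a union bound gives $\max_{ij} Y_{ij}\le(1+\epsilon)x$ with probability tending to one. Since $x^{p-2}/\sqrt n\to0$, the condition on the maximum in Theorem~\ref{thm:limit} holds.

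The function $y^{p-1}/\log y$ increases for $y\ge3$. So, for $y_-\le y\le(1+\epsilon)x$,
\[
|t(y+h\zeta)|/\sqrt n\le\{(1+\epsilon)^{p-1}/c+o(1)\}\,y\log y .
\]
Let $a<c$ and take $\epsilon$ small. For some $\delta>0$, the conditional mean contribution of these cells to $L(a)$ is at most $n\sum_{y\ge y_-}e^{-\delta y\log y}\to0$.

Let $a>c$, and take $y=\lfloor(1-\epsilon)x\rfloor$. Then $mP_1\{y\}\ge m^{\epsilon-o(1)}$, so individual 1 has a cell equal to $y$ with probability tending to one. That cell contributes $m^{a(1-\epsilon)^p/c-1+o(1)}$, which diverges for small $\epsilon$. This proves \eqref{eq:crit}. If $r_1$ converges, so does $\nu\Sigma$, because $m\to\infty$. Theorem~\ref{thm:limit} then applies.

For a general sequence $m$, the sum in $(\mathrm L)$ equals
\[
n\,\E\big[1\wedge P_1\{m\wedge\Pi(e^{a|z|}\one\{|z|>1\})\}\big],
\]
which is nondecreasing in $m$. For each $c\in(0,\infty)$, choose a sequence $m^{(c)}$ whose constants tend to $c$. The function $(\log\log m)^p/(\log m)^{p-1}$ is eventually decreasing.

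If $c_n\to\infty$, then $m\le m^{(c)}$ eventually, for every $c$. Taking $c>a$ and using Lemma~\ref{lem:laplace} proves $(\mathrm L)$. If instead $c_n\le C$ along a subsequence, then $m\to\infty$ and eventually $m\ge m^{(2C)}$ along it, so $(\mathrm L)$ fails. Parts (a) and (c) of Theorem~\ref{thm:main} complete the proof.
\end{proof}

\end{document}
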